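\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Resonance-Free Windows: The Sharp Bound for High-Frequency Spectral Gaps of Planar Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

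\begin{document}
\maketitle

\begin{abstract}
We determine how wide the high-frequency gaps in the spectrum of a bounded planar domain can be. Let $k_1\le k_2\le\cdots$ be the square roots of the Dirichlet eigenvalues of $\Omega$, and let $\ell(\Omega)$ be the supremum of the lengths of the segments in $\Omega$. We show that $\limsup(k_{j+1}-k_j)\le\pi/\ell(\Omega)$, which is the spacing of a string of that length. This bound holds in every dimension, and also for nonnegative Robin coefficients on Lipschitz domains. The main result is that, for the planar Dirichlet problem, the constant $\pi$ cannot be lowered. In particular, there is a bounded planar domain whose frequency gaps do not tend to zero, although their mean is of order $1/k$. The domains are not Lipschitz: each is a thin rectangle from which a relatively closed set of Hausdorff dimension zero has been removed. The proof constructs a lossless wall lining of vanishing thickness that confines all resonances near a chosen high frequency to a small neighbourhood of an arithmetic progression. Sharpness among Lipschitz or simply connected domains, and in higher dimensions, is not claimed.
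\end{abstract}

\section{Introduction}

\subsection{Motivation}
The Green's operator of a lossless cavity, with Laplacian $H$ and eigenvalues $\lambda_j=k_j^2$, has norm
\[
\norm{(H-k^2)^{-1}}=\frac1{\min_j|k^2-\lambda_j|}.
\]
The gaps of the spectrum therefore decide how much a small residual says about the error of a Helmholtz solve. In a study of Robin Green surrogates, Yang \cite{Yang} found large boundary-integral stability factors throughout $180\le k\le190$, on a disk and on an asymmetric domain. This dense-resonance regime is attributed there to Weyl counting, and the best value on the disk to a favourable gap.

Weyl's law, however, fixes only the \emph{mean} gap, which in the plane is $2\pi/(|\Omega|k)$. It leaves open whether a fixed cavity can have resonance-free windows of fixed width at arbitrarily high frequency. In such a window the Green's operator has norm $O(1/k)$, the same order as the cut-off resolvent of free space. To open one, a number of eigenvalues proportional to $k$ must be displaced, with none left behind. We show that this is possible, and we find the optimal bound for the width.

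\subsection{Spectral gaps: from upper bounds to near-extremal domains}
Payne, P\'olya and Weinberger \cite{PPW} proved $\lambda_{j+1}-\lambda_j=O(\lambda_j)$. Chen, Zheng and Yang \cite{CZY} obtained an explicit bound of order $j^{1/d}\asymp\lambda_j^{1/2}$, so that frequency gaps are bounded. This order is attained on spheres, and more generally on manifolds with periodic geodesic flow \cite{Weinstein}.

Smooth Euclidean domains behave differently. If the periodic billiard trajectories have measure zero, Ivrii's two-term Weyl law \cite{Ivrii} implies $k_{j+1}-k_j\to0$. A recent preprint \cite{IvriiPlane} gives the two-term law for every smooth bounded planar domain. On the square, gaps of size $\log\lambda_j$ are known to occur \cite{Richards}. We know of no earlier bounded domain in $\RR^d$, $d\ge2$, whose Dirichlet frequency gaps fail to tend to zero. There are three contributions.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
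\item \textbf{A universal bound.} Asymptotically, no gap is wider than that of the longest string that fits in the domain (Theorem~\ref{thm:upper}).
\item \textbf{Sharpness in the plane.} There are infinitely connected planar Dirichlet domains whose spectrum, on infinitely many long windows, stays close to that of a string (Theorem~\ref{thm:main}). Both the order $\lambda_j^{1/2}$ and the constant are therefore optimal.
\item \textbf{A thin lossless lining.} For a sufficiently thin rectangle, a nonnegative potential in an arbitrarily narrow collar of the wall clears these windows near one high frequency (Theorem~\ref{thm:lining}).
\end{enumerate}

\noindent\textbf{Quantitative positioning.} The results compare as follows; ``i.o.'' means infinitely often.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Work & Planar Dirichlet domains & $\lambda_{j+1}-\lambda_j$\\
\midrule
\cite{CZY} & bounded & $O(\lambda_j^{1/2})$\\
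\cite{Ivrii,IvriiPlane} & smooth & $o(\lambda_j^{1/2})$\\
\cite{Richards} & square & $\ge c\log\lambda_j$ i.o.\\
\midrule
Theorem~\ref{thm:upper} & bounded & $\le(2\pi/\ell(\Omega)+o(1))\lambda_j^{1/2}$\\
Theorem~\ref{thm:main} & one for each $\varepsilon>0$ & $\ge(2\pi-\varepsilon)\lambda_j^{1/2}/\ell(\Omega)$ i.o.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization}
The theorems are in \S\ref{sec:problem}, together with the proof of the upper bound. The lining is built in \S\ref{sec:method} and analysed in \S\ref{sec:exclusion}. In \S\ref{sec:limit} infinitely many linings are combined into one domain. Credits and limitations follow in \S\ref{sec:discussion} and a summary in \S\ref{sec:conclusion}. Appendix~\ref{app:junction} treats two waveguide junctions.

\section{Problem statement}\label{sec:problem}
For a bounded open set $\Omega\subset\RR^d$, we call $k_j=\sqrt{\lambda_j}$ its \emph{eigenfrequencies} and put
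\[
\gap(\Omega)=\limsup_{j\to\infty}(k_{j+1}-k_j),\qquad
\ell(\Omega)=\sup\{|x-y|:[x,y]\subset\Omega\}.
\]

\begin{theorem}[string bound]\label{thm:upper}
Let $H$ be the Dirichlet Laplacian of a nonempty bounded open set $\Omega\subset\RR^d$, or the Robin Laplacian of a bounded Lipschitz domain with coefficient $0\le\alpha\in L^\infty(\partial\Omega)$. Then $\gap(\Omega)\le\pi/\ell(\Omega)$.
\end{theorem}
\begin{proof}
Let the segment from $0$ to $(\ell,0,\dots,0)$ lie in $\Omega$. Take $\chi=\chi_1(x_1)\chi_2(x_2,\dots,x_d)$ smooth and supported in a small ball $B(0,\epsilon)$, with $\chi_1\ge0$, $\int\chi_1=1$ and $\norm{\chi_2}_{L^2}=1$. Let $\chi^t$ be its translate by $t$ in the $x_1$ direction, and $p_t=e^{\ii kx_1}\chi^t$. Since
\[
\sqrt H-k=\frac{H-k^2}{2k}-\frac{(\sqrt H-k)^2}{2k},\qquad
\norm{(\sqrt H-k)^2p_t}\le k^{-2}\norm{(H-k^2)^2p_t}=O(1),
\]
we have $(\sqrt H-k)p_t=\ii\partial_tp_t+O(1/k)$ for $0\le t\le\ell$. By Duhamel's formula, $U(t)=e^{-\ii t(\sqrt H-k)}$ satisfies $U(t)p_0=p_t+O(1/k)$ for these $t$. For $0\le s\le\ell-2\epsilon$ write
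\[
e^{-\ii(\ell+s)\sqrt H}=2\cos(s\sqrt H)\,e^{-\ii\ell\sqrt H}-e^{-\ii(\ell-s)\sqrt H}.
\]
By finite speed of propagation \cite{Sikora}, $\cos(s\sqrt H)$ enlarges supports by at most $s$. Both terms thus map $p_0$ to functions that are orthogonal to $p_0$ up to $O(1/k)$. Hence $\langle U(t)p_0,p_0\rangle\to\langle\chi^t,\chi\rangle_{L^2(\RR^d)}$ uniformly for $|t|\le T:=2\ell-2\epsilon$.

Put $\varphi(t)=\sin(\pi t/T)1_{[0,T]}(t)$ and $w=\int\varphi(t)U(t)p_0\dd t$. Integration by parts gives
\[
\dist(k,\{k_j\})\le\frac{\norm{(\sqrt H-k)w}}{\norm w}
=\frac{\norm{\int\varphi'(t)U(t)p_0\dd t}}{\norm{\int\varphi(t)U(t)p_0\dd t}}
\xrightarrow[k\to\infty]{}\frac{\norm{\varphi'*\chi_1}}{\norm{\varphi*\chi_1}}.
\]
The last quotient tends to $\pi/(2\ell)$ as $\epsilon\to0$. Apply this at the midpoints of the gaps.
\end{proof}

For $0<\delta\le\frac14$ and an integer $A$, set
\[
W_\delta=\{t\in\RR:\ |t|\le1/\delta,\ \dist(t,\pi\ZZ)\ge\delta\},\qquad \Rcal=(0,1)\times(0,1/A).
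\]

\begin{theorem}[a planar domain with the gaps of a string]\label{thm:main}
Let $0<\delta\le\frac14$, and let $A$ be sufficiently large in terms of $\delta$. There are a relatively closed set $E\subset\Rcal$ of Hausdorff dimension zero and numbers $\kappa_i\to\infty$ such that the connected open set $\Omega=\Rcal\setminus E$ has no Dirichlet eigenfrequency in $\bigcup_i(\kappa_i+W_\delta)$.
\end{theorem}

\begin{corollary}[sharp constant]
For the Dirichlet problem, the supremum of $\ell(\Omega)\gap(\Omega)$ over all bounded connected open sets $\Omega\subset\RR^2$ equals $\pi$.
\end{corollary}
\begin{proof}
Almost every horizontal line misses $E$, so $\ell(\Omega)\ge1$. Since $[\delta,\pi-\delta]\subset W_\delta$, we have $\gap(\Omega)\ge\pi-2\delta$. Theorem~\ref{thm:upper} gives the opposite inequality.
\end{proof}

Theorem~\ref{thm:main} rests on a statement about a single window.

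\begin{theorem}[thin lining]\label{thm:lining}
Let $0<\delta\le\frac14$, and let $A$ be sufficiently large in terms of $\delta$. For every $\epsilon>0$ there are arbitrarily large $\kappa$ with the following property. For some $V\in C_c(\Rcal)$, nonnegative and supported within distance $\epsilon$ of $\partial\Rcal$, the Dirichlet operator $-\Delta+V$ on $\Rcal$ has no eigenfrequency in $\kappa+W_\delta$.
\end{theorem}

\section{Method: waveguide linings and Bragg admittances}\label{sec:method}
Waves that travel almost along the rectangle will be sent back by the two ends, all with the same round-trip phase. They produce the spectrum of a string. All other waves will be stopped by weak Bragg reflection at the top wall. Both effects come from pairing Fourier modes in such a way that opposite spatial displacements cancel. The required boundary conditions are then almost local, and so they fit into a thin layer.

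\subsection{Scaling, parameters and ports}
We work in the cavity $Q=(0,X)\times(0,Y)$, with $X=\pi AN$ and $Y=\pi N$, at energies
\begin{equation}\label{eq:window}
\lambda=(\omega+t/X)^2,\qquad |t|\le1/\delta .
\end{equation}
The parameters are chosen in this order:
\begin{enumerate}[leftmargin=1.8em,itemsep=0pt]
\item $\vartheta=c_*\delta$, with a small absolute constant $c_*$;
\item $\omega\in(1,1+\vartheta^2/4)$, outside the exceptional set of Lemma~\ref{lem:junction};
\item a constant $G\ge1$, fixed in Lemma~\ref{lem:pair};
\item a large integer $A$, and $\tau=G/A$;
\item $N\to\infty$ along the infinitely many integers with $\dist(\omega N,\ZZ)\ge\frac14$.
\end{enumerate}
Constants $C,c>0$ may depend on $\delta,\omega,G$, but not on $A$, $N$ or $t$. The symbols $O$ and $o$ refer to $N\to\infty$ and may depend on $A$. A quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$. Euclidean norms are written $|\cdot|$.

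The bottom of $Q$ is a Dirichlet wall. Each other wall has length $\pi P$, where $P=AN$ on the top and $P=N$ on the ends. We divide it into $P$ \emph{ports} of length $\pi$, with midpoints $x_j=(j-\frac12)\pi$. Let $e_j$ equal $\sqrt{2/\pi}\,|\sin x|$ on the $j$th port and zero elsewhere, and identify $a\in\RR^P$ with $\sum a_je_j$. The sine basis of the wall is $s_m=\sqrt{2/(\pi P)}\sin(mx/P)$. The vectors
\[
\psi_m=\sqrt{2/P}\,\sum_j\sin(mx_j/P)\,e_j\quad(1\le m<P),\qquad\psi_P=s_P
\]
form an orthonormal basis of $\RR^P$. For $m<P$, direct integration gives
\begin{equation}\label{eq:alias}
\psi_m=q(m/P)s_m+\sum_{\substack{l>P\\ l\equiv\pm m\ (2P)}}\pm\, q(l/P)s_l,
\qquad q(\xi)=\frac{2\sqrt2}{\pi}\,\frac{\cos(\pi\xi/2)}{1-\xi^2}.
\end{equation}
Here $2^{-1/2}\le q\le1$ on $[0,1]$. The \emph{port data} of a solution $u$ in $Q$ are the vectors $a,b\in\RR^P$ with entries $\langle u,e_j\rangle$ and $\langle\partial_nu,e_j\rangle$, where $\partial_n$ is the outward derivative. Subscripts $m,n$ on $a,b$ refer to the basis $(\psi_m)$.

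\subsection{Guides, junctions and meshes}
Each port opens into a \emph{guide}, that is, a strip of width $\pi$ with Dirichlet sides. A \emph{lining} is a finite arrangement of guides with four kinds of elements:
\begin{itemize}[leftmargin=1.6em,itemsep=0pt]
\item a \emph{barrier} adds $\rho\int|u|^2$ over a cross-section to the quadratic form, with $\rho\ge0$;
\item a \emph{slot} removes a unit segment from the common side of two adjacent guides;
\item a \emph{bend} turns a guide through a right angle;
\item a \emph{cap} ends a guide with a Dirichlet condition.
\end{itemize}
Each port carries a barrier of strength $A^3$. Next to each port, slot and bend, the guides are straight and free of elements over a length of at least $\log^2N$.

From now on $u$ is a real eigenfunction of the cavity together with its linings, of $L^2$ norm one, with eigenvalue \eqref{eq:window}. In a guide, let $u^{(p)}(s)$ be the coefficient of the $p$th transverse sine mode. Only $p=1$ propagates. For $p\ge2$ put $\gamma_p=\sqrt{p^2-\lambda}$. At the start of a free stretch, with $s$ increasing away from the port, slot or bend,
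\begin{equation}\label{eq:evan}
|\partial_su^{(p)}+\gamma_pu^{(p)}|\le Ce^{-cp\log^2N}\qquad(p\ge2),
\end{equation}
because this quantity grows like $e^{\gamma_ps}$ and $\norm u_{H^1}\le C$.

With $s$ increasing away from $Q$ and $\nu=\sqrt{\omega^2-1}$, the \emph{state} of a guide is $z=(u^{(1)},\partial_su^{(1)}/\nu)\in\RR^2\cong\CC$. A piece of lining has \emph{transfer matrix} $T(\lambda)$ if $z_{\rm out}-T(\lambda)z_{\rm in}$ is negligible for every such $u$. For a free stretch, $T(\omega^2)$ is a rotation, $\norm{T(\lambda)}\le C$, and $\norm{T'(\lambda)}\le C(1+\text{length})$. At a slot, the part of $u$ that is odd about the common side sees a free guide.

\begin{lemma}[junctions]\label{lem:junction}
For $\omega^2$ outside a discrete subset of $(1,4)$, a bend and the even part of a slot have transfer matrices in $SL_2(\RR)$ that are analytic near $\lambda=\omega^2$. The $H^1$ norm of $u$ in the junction is at most $C|z_{\rm in}|$ plus a negligible term. For the slot, $T(\omega^2)$ is not a rotation.
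\end{lemma}
The proof is in Appendix~\ref{app:junction}.

\begin{lemma}[meshes]\label{lem:mesh}
Let $S\in Sp(2p,\RR)$, with $\norm S=O(1)$ and $p\log^2N=o(N)$. There is an arrangement of barriers and slots on $p$ adjacent straight guides, of length $O(p\log^2N)$, whose transfer matrix is $S+o(1)$ in operator norm, uniformly for \eqref{eq:window}. The transfer matrices from its entrance to its intermediate sections are $O(1)$.
\end{lemma}
\begin{proof}
We first realize $S$ exactly at $\lambda=\omega^2$.

\textbf{(i) One guide.} A quarter wavelength gives $\mathsf J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and barriers give $\mathsf L_\rho=\left(\begin{smallmatrix}1&0\\\rho&1\end{smallmatrix}\right)$ for $\rho\ge0$. The matrix $\mathsf J\mathsf L_1$ has order six, so $\mathsf L_{-1}=(\mathsf J\mathsf L_1)^5\mathsf J$. We thus obtain $\mathsf L_\rho$ and $\mathsf J\mathsf L_\rho\mathsf J^3$ for every real $\rho$. Products of four of these realize any compact subset of $SL_2(\RR)$, with a common length and bounded strengths. In particular, the rotation caused by any free stretch can be cancelled.

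\textbf{(ii) Two guides.} Cancel the odd rotation of a slot in both guides. The slot then acts as the identity on odd states and, by Lemma~\ref{lem:junction}, as some $\mathsf W\ne\pm I$ on even states. Applying (i) equally to both guides, we can replace $\mathsf W$ by any product of its conjugates.

Some such product has finite order. This is clear if $\tr\mathsf W=0$. Otherwise conjugate $\mathsf W$ so that $|\mathsf W_{11}|$ is large; then $\mathsf W_{12}\mathsf W_{21}<0$. For $D=\diag(r,1/r)$,
\[
\tr(\mathsf WD\mathsf WD^{-1})=\mathsf W_{11}^2+\mathsf W_{22}^2+\mathsf W_{12}\mathsf W_{21}(r^2+r^{-2})
\]
runs from $\tr\mathsf W^2>-2$ to $-\infty$. It therefore takes a value $2\cos(\pi\varrho)$ with $\varrho\in(0,1)$ rational, which gives finite order.

Hence $\mathsf W^{-1}$ is a product of conjugates of $\mathsf W$. These products form a noncentral normal subgroup, which is all of $SL_2(\RR)$. So we can multiply even states by $\ii$ and fix odd states. This is a balanced beam splitter, and two copies of it, with phases from (i), give every element of $U(2)$.

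\textbf{(iii) Many guides.} Every element of $U(p)$ is a product of $O(p)$ layers, each a direct sum of $U(2)$ matrices on neighbouring coordinates and of phases \cite{Reck}. Also $S=U_1DU_2$, with $U_1,U_2\in U(p)$ and $D$ a direct sum of diagonal elements of $SL_2(\RR)$. This realizes $S$.

For \eqref{eq:window}, each layer changes by $O(N^{-1}\log^2N)$ in norm. All layers but one are isometries at $\omega^2$, so each partial product changes by $o(1)$.
\end{proof}

\subsection{From an admittance matrix to a thin lining}

\begin{proposition}[thin realization]\label{prop:real}
Let $\Theta$ be a real symmetric $P\times P$ matrix with $\norm\Theta\le C$, and let $1\le K\le P/N$. Suppose that
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0pt]
\item $\Theta_{ij}=0$ for $|i-j|>KN$;
\item $\norm{[\Theta,\Pi]}_{\HS}^2=O(N^{9/10})$, uniformly over projections $\Pi$ onto consecutive ports.
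\end{enumerate}
Let $\Gamma\in SL_2(\RR)$ be independent of $N$, and put $(\tilde a,\tilde b)=\Gamma(a,b)$, port by port. Then the wall has a lining of depth $o(N)$ such that, up to negligible terms,
\begin{equation}\label{eq:real}
|\tilde a-\Theta\tilde b|\le C\frac KA\big(|\tilde a|+|\tilde b|\big),\qquad
\norm u_{L^2(\rm lining)}\le O(N)\big(|b|+\norm u_{L^2(\rm wall)}\big).
\end{equation}
Here $C$ does not depend on $\Gamma$ or $K$. Linings of different walls are disjoint.
\end{proposition}
\begin{proof}
\textbf{(i) Reduction of the matrix.} Divide the ports into $L=\lceil\log^3N\rceil$ consecutive \emph{cells} of almost equal size. In every off-diagonal cell block of $\Theta$, discard the singular values below $L^{-2}$. This changes $\Theta$ by at most $1/L$ and leaves blocks of rank $O(L^4N^{9/10})$. Write the result as $\Theta_0+\Theta_{\rm off}$, with $\Theta_0$ cell-diagonal. In each cell, let $\mathcal Y$ be the span of the ranges of the off-diagonal blocks. Then $\Theta_{\rm off}$ acts on the sum of these spaces, which has dimension $p=O(L^6N^{9/10})$, and vanishes on its orthogonal complement.

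Group the cells into consecutive \emph{runs} of between $KN$ and $3KN$ ports. Only equal or neighbouring runs interact. Hence $\Theta_{\rm off}=\Theta_1+\Theta_2$, where $\Theta_1$ is block diagonal for the pairs of runs $(1,2),(3,4),\dots$, and $\Theta_2$ for $(2,3),(4,5),\dots$. All these matrices have norm at most $C$.

\textbf{(ii) Construction.} The state just behind a port is $(a,(b+A^3a)/\nu)$. Lemma~\ref{lem:mesh}, on single guides, converts it to $\nu^{-1/2}(\tilde a,\tilde b)$. On each cell we then place a mesh for
\[
(\tilde a,\tilde b)\mapsto\big(\mathsf O(\tilde a-\Theta_0\tilde b),\,\mathsf O\tilde b\big),
\]
where the orthogonal matrix $\mathsf O$ maps $\mathcal Y$ onto the span of the first $\dim\mathcal Y$ coordinates. We cap the other guides, so that $p$ guides survive in total. Within each pair of runs, we move these sideways until they are adjacent, and apply a mesh for the shear that subtracts $\Theta_1\tilde b$ from the first component. We repeat this for $\Theta_2$ and cap all guides. The shears are symplectic because the matrices are symmetric.

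A sideways move from positions $y_1<y_2<\cdots$ to $y_1'<y_2'<\cdots$ is made in two passes: first to the right, to $\max(y_i,y_i')+3\log^2N$, and then to the left. In each pass every guide uses two bends and its own lane, the leading guide taking the lane nearest the wall. The guides do not cross, the depth is $O(p+\log^2N)$, and each guide has length at most $CKN$. We cancel its transfer matrix at $\omega^2$ by Lemma~\ref{lem:mesh}. For \eqref{eq:window}, the move then differs from the identity by at most $CK/A$.

The total depth is $O(N/\log N)$. The lining protrudes sideways by only $O(\log^2N)$, and only behind the much longer cell meshes. So different linings do not meet.

\textbf{(iii) Estimates.} After the conversion to $(\tilde a,\tilde b)$ there are five stages, each of norm at most $C$ and with error at most $CK/A$. The amplitudes at the caps are therefore the coordinates of $\nu^{-1/2}(\tilde a-\Theta\tilde b)$ in an orthonormal basis, up to the stated error. These amplitudes vanish, which proves the first inequality.

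Up to negligible terms, every state is $O(|a|+|b|)$, and Lemma~\ref{lem:junction} gives the same bound in the junctions. On the straight parts, each higher mode is bounded by its end values, by the maximum principle. The total length of the guides is $O(N^2)$, and the second inequality follows.
\end{proof}

The next lemma supplies matrices with property (ii). On an interval of indices, let $F$ denote the operator that reverses the order of the $\psi_m$.

\begin{lemma}[reversal is almost local]\label{lem:toeplitz}
Partition $\{1,\dots,P\}$ into $L$ intervals. Suppose that $\norm\Theta\le C$ and that $\Theta$ is block diagonal in the basis $(\psi_m)$, each block being a linear combination of $I$ and $F$. Then $\norm{[\Theta,\Pi]}_{\HS}^2\le CL\log P$ for every projection $\Pi$ onto consecutive ports.
\end{lemma}
\begin{proof}
For $m,l<P$ we have $\langle\Pi\psi_m,\psi_l\rangle=\mathsf t(m-l)-\mathsf t(m+l)$, where $\mathsf t(i)=P^{-1}\sum\cos(ix_j/P)$, summed over the ports of $\Pi$. The function $\mathsf t$ is even, and $|\mathsf t(i)|\le C/(1+\dist(i,2P\ZZ))$. Let $\Pi'$ have entries $\mathsf t(m-l)$ inside the blocks and zero outside. Symmetric Toeplitz blocks commute with $F$, so $[\Theta,\Pi']=0$. Each division point contributes at most $C\log P$ to $\norm{\Pi-\Pi'}_{\HS}^2$. So do the terms $\mathsf t(m+l)$, and the last row and column.
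\end{proof}

\subsection{The three admittances}\label{sec:design}
Put
\[
\xi_m=\frac m{AN},\quad\eta_n=\frac nN,\quad\beta(s)=\sqrt{\lambda-s^2},\quad\beta_0(s)=\sqrt{\omega^2-s^2},
\]
\[
n_*=\lfloor\vartheta N\rfloor,\quad\eta_*=\frac{n_*+1/2}N,\quad\xi_*=\beta_0(\eta_*),\quad B=2\lfloor N^{1/4}\rfloor+1 .
\]
Since $\omega<1+\vartheta^2/4$, we have
\begin{equation}\label{eq:nyquist}
2-\xi_*\ge\omega+c .
\end{equation}
Call $n$ \emph{axial} if $n\le n_*$, and \emph{oblique} if $n_*<n<\omega N$. Call $m$ \emph{active} if $\xi_m\le\xi_*$.

\paragraph{End walls.} Split the axial indices into consecutive groups of size $B$, the last possibly shorter. Let $n\mapsto n'$ reverse each group, and let $\bar\eta$ be the mean of $\eta_n$ over the group. Choose angles $\theta^\pm$ for each group with
\begin{equation}\label{eq:phases}
\theta^++\theta^-\equiv-2X\beta_0(\bar\eta)\pmod{2\pi},\qquad|\sin\theta^\pm|\ge\tfrac12 .
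\end{equation}
This is possible because $|\sin\theta|\ge\frac12$ on two thirds of the circle. Define $\Theta^\pm=(\cos\theta^\pm+F)/\sin\theta^\pm$ on each group, and $\Theta^\pm\psi_n=0$ for $n>n_*$. Lemma~\ref{lem:toeplitz} applies with $L=O(N^{3/4})$. We line the right ($+$) and left ($-$) walls by Proposition~\ref{prop:real}, with $K=1$ and
\[
\Gamma(a,b)=\Big(q(0)a,\ \frac{b-\mathfrak e(0,1)a}{q(0)}\Big),\qquad
\mathfrak e(\eta,\lambda)=\sum_{j\ne0}q(\eta+2j)^2\sqrt{(\eta+2j)^2-\lambda}.
\]

\paragraph{Top wall.} Starting at $n_*+1$, form consecutive \emph{long} groups of $B$ oblique indices, as long as all members satisfy $\beta_0(\eta_n)\ge N^{-1/10}$. Every remaining oblique index forms a group by itself; it satisfies $\beta_0(\eta_n)\le2N^{-1/10}$. For a group $\{\bar n-r,\dots,\bar n+r\}$ put
\[
\bar\xi=\beta_0(\bar n/N),\qquad D=\frac{\bar n}{N^2\bar\xi}\ge\frac cN,
\]
and let $\bar m$ be an integer nearest to $AN\bar\xi$. Let $\zeta$ equal $1$ on $(-\infty,\frac1{100}]$ and $0$ on $[\frac1{50},\infty)$, and be linear in between. The \emph{band} of the group is the set of $m$ with
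\[
\zeta_m:=\zeta\Big(\frac{|m-\bar m|}{AND}-r\Big)>0 .
\]
On the band set $m'=2\bar m-m$. Outside all bands set $\zeta_m=0$ and $m'=m$. Define $\Theta\psi_m=\zeta_m\psi_{m'}$.

To see that this is consistent, let $\Phi=N\beta_0$. Then $\Phi(\bar\xi)=\bar n$ and $\Phi'(\bar\xi)=-1/D$, and
\begin{equation}\label{eq:linear}
\Phi(\bar\xi+D\varsigma)=
\begin{cases}
\bar n-\varsigma+o(1)&\text{for a long group and }|\varsigma|\le r+1,\\
\bar n-\rho\varsigma,\ \ \frac12\le\rho\le2,&\text{for a single index and }|\varsigma|\le\frac1{10}.
\end{cases}
\end{equation}
The first line holds because $|\Phi''|\le CN$ and $N(BD)^2=O(N^{-3/10})$. For the second, $\omega N-\bar n\ge\frac14$ gives $D\le2\bar\xi$, so $\Phi'$ varies by less than $30\%$ on the interval. Rounding to $\bar m$ changes $\Phi$ by at most $C/A$. As $\Phi$ is monotone, the bands are disjoint and consist of active indices. Moreover,
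\begin{equation}\label{eq:cover}
m\text{ active and }\dist(\Phi(\xi_m),\ZZ)\le\tfrac1{400}\quad\Longrightarrow\quad\zeta_m=1,
\end{equation}
since the nearest integer is then oblique.

\begin{lemma}[short range]\label{lem:range}
There is a real symmetric $\Theta^{\rm top}$ with $\norm{\Theta^{\rm top}-\Theta}\le CA^{-1/3}$ that satisfies the hypotheses of Proposition~\ref{prop:real} with $K=CA^{2/3}$.
\end{lemma}
\begin{proof}
The bands of single indices and the sloping parts of long bands contain $O(N^{9/10})$ indices in all. After $\zeta_m$ is set to zero there, Lemma~\ref{lem:toeplitz} applies with $L=O(N^{3/4})$. So $\Theta$ has property (ii).

Let $\mathsf S=\diag(\cos(x_j/P))$. For $m\le P-2$ it maps $\psi_m$ to $\frac12(\psi_{m-1}+\psi_{m+1})$, where $\psi_0=0$. Since $|\zeta_{m+1}-\zeta_m|\le C/A$, we get $\norm{[\Theta,\mathsf S]}\le C/A$. Fix an even real $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and put
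\[
\Theta^{\rm top}_{ij}=\chi\big(A^{2/3}(\mathsf S_{ii}-\mathsf S_{jj})\big)\Theta_{ij}.
\]
Writing $\chi$ as a Fourier integral gives $\norm{\Theta^{\rm top}-\Theta}\le CA^{2/3}\norm{[\Theta,\mathsf S]}$. Property (ii) survives because the entries are multiplied by bounded factors. Property (i) follows from $|\cos x-\cos y|\ge c(x-y)^2$ on $[0,\pi]$.
\end{proof}

We line the top wall using $\Theta^{\rm top}$ and $\Gamma=\diag(\tau^{-1/2},\tau^{1/2})$. For active $m$, let $d_m\in(-\frac\pi2,\frac\pi2]$ be congruent to $Y\beta(\xi_m)$ modulo $\pi$, let $\sigma_m=\zeta_mq(\xi_m)q(\xi_{m'})$, and put
\[
M_m=\begin{pmatrix}\sin d_m&-\tau\sigma_m\beta(\xi_m)\cos d_m\\-\tau\sigma_m\beta(\xi_{m'})\cos d_{m'}&\sin d_{m'}\end{pmatrix}.
\]

\begin{lemma}[Bragg pairs are nonresonant]\label{lem:pair}
If $G$ is large enough in terms of $\delta$, then $\norm{M_m^{-1}}\le C/(|d_m|+|d_{m'}|+\tau)$ for all active $m$ and all large $A$ and $N$.
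\end{lemma}
\begin{proof}
In this proof the constants are independent of $G$. Note that $\beta(\xi_m)\ge\vartheta/2$, and that $Y\beta(\xi_m)$ differs from $\pi\Phi(\xi_m)$ by at most $C/A$. If $|d_m|,|d_{m'}|\ge\frac1{200}$, the diagonal of $M_m$ dominates for large $A$.

Otherwise \eqref{eq:cover} gives $\zeta_m=1$, so $\sigma_m\ge\frac12$. By \eqref{eq:linear}, $(d_m,d_{m'})$ is within $C/A$ of a pair $(\rho_1s,-\rho_2s)$ with $|s|\le\frac14$ and $\rho_1,\rho_2\in[\frac12,2]$. For that pair, the two terms of the determinant have the same sign. The determinant therefore has modulus at least $c(s^2+\tau^2)$, while the norm of the matrix is at most $C(|s|+\tau)$. So the least singular value of $M_m$ is at least $c(|s|+G/A)-C/A$. Choose $G$ large.
\end{proof}

\section{Exclusion of resonances}\label{sec:exclusion}

\begin{proposition}\label{prop:gap}
For large $A$, and then large $N$, the lined cavity has no eigenvalue \eqref{eq:window} with $t\in W_\delta$.
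\end{proposition}

Suppose that $u$ is such an eigenfunction. Let $f$ be its trace on the top, and $h^\pm$ its traces on the ends. Let $(a,b)$ and $(a^\pm,b^\pm)$ be the corresponding port data. With $\norm h^2=\norm{h^+}^2+\norm{h^-}^2$, set
\[
\Ncal^2=X^{-1}\norm u_{L^2(Q)}^2+\norm f^2+\norm h^2 .
\]
We will prove that $0<\Ncal\le CA^{-1/3}\Ncal$, which is impossible for large $A$.

\subsection{Modal equations and traces}
Let $\varphi_m(x)$ and $\phi_n(y)$ be the sine bases of $(0,X)$ and $(0,Y)$. The coefficients $u_n(x)=\int u\phi_n\dd y$ and $v_m(y)=\int u\varphi_m\dd x$ satisfy
\begin{align}
u_n''+(\lambda-\eta_n^2)u_n&=\phi_n'(Y)f,\label{eq:odex}\\
v_m''+(\lambda-\xi_m^2)v_m&=\varphi_m'(X)h^+-\varphi_m'(0)h^-,\qquad v_m(0)=0.\label{eq:odey}
\end{align}
The sine coefficients of the traces are $f_m=v_m(Y)$, $h_n^+=u_n(X)$ and $h_n^-=u_n(0)$. Those of the normal derivatives are $g_m=v_m'(Y)$, $g_n^+=u_n'(X)$ and $g_n^-=-u_n'(0)$. The double sine coefficients obey
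\begin{equation}\label{eq:double}
(\xi_m^2+\eta_n^2-\lambda)u_{mn}=-\phi_n'(Y)f_m-\varphi_m'(X)h_n^++\varphi_m'(0)h_n^- .
\end{equation}

We use three elementary estimates. First, let $\mu$ be a positive measure that gives mass at most $\rho$ to each interval of length $1/Z$. The Sobolev inequality on these intervals and Plancherel's theorem give the large sieve inequality
\begin{equation}\label{eq:sieve}
\int\Big|\int_0^Ze^{\ii\beta x}\mathsf f(x)\dd x\Big|^2\dd\mu(\beta)\le C\rho Z\norm{\mathsf f}^2 .
\end{equation}
For $\eta_n^2\le\lambda$ we have $\phi_n'(Y)^2\le C(\eta_n^2-\eta_{n-1}^2)$. So the masses $\phi_n'(Y)^2$, placed at the points $\beta(\eta_n)$, total at most $C(|I|+1/Y)$ on any interval $I$. Likewise, the masses $\varphi_m'(0)^2$ at the points $\beta(\xi_m)$ total at most $C(|I|+1/X)$. Hence
\begin{equation}\label{eq:sieve2}
\begin{aligned}
\sum_{\eta_n^2\le\lambda}\Big|\phi_n'(Y)\int_0^Xe^{\ii\beta(\eta_n)x}\mathsf f\dd x\Big|^2&\le CA\norm{\mathsf f}^2,\\
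\sum_{\xi_m^2\le\lambda}\Big|\varphi_m'(0)\int_0^Ye^{\ii\beta(\xi_m)y}\mathsf f\dd y\Big|^2&\le C\norm{\mathsf f}^2 .
\end{aligned}
\end{equation}
Second, if $\gamma=\sqrt{\eta_n^2-\lambda}\ge c(1+\eta_n)$, then solving \eqref{eq:odex} gives
\begin{equation}\label{eq:elliptic}
|g_n^\pm-\gamma h_n^\pm|\le C\gamma e^{-\gamma X}(|h_n^+|+|h_n^-|)+C(\gamma/Y)^{1/2}\norm f .
\end{equation}
The same holds on the top, with the roles of $X,Y$ and of $f,h$ exchanged. Third, $|q(\xi)|\le C(1+\xi)^{-2}$ and the Cauchy--Schwarz inequality give, for any sequence $(\mathsf c_l)$,
\begin{equation}\label{eq:cs}
\sum_{m\le P}\Big(\sum_{l\equiv\pm m\,(2P)}|q(l/P)\,\mathsf c_l|\Big)^2\le C\sum_l(1+l/P)^{-5/2}|\mathsf c_l|^2 .
\end{equation}

\begin{lemma}[traces]\label{lem:trace}
We have $|b|+|b^\pm|\le C\sqrt A\,\Ncal$ and $1=O(N)\,\Ncal$. Moreover,
\begin{equation}\label{eq:perp}
\norm{f-a}+\norm{h^\pm-a^\pm}\le CA^{-1}\Ncal .
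\end{equation}
\end{lemma}
\begin{proof}
\textbf{(i) Low modes.} Let $\chi$ be smooth, zero near $0$ and one near $1$. For $\eta_n\le2$, test \eqref{eq:odex} with $\chi(x/X)\cos(\beta(\eta_n)(X-x))$ if $\eta_n^2\le\lambda$, and with $\chi(x/X)e^{-\gamma(X-x)}$ otherwise. Calling the test function $T_n$, we obtain
\[
|g_n^+|\le CX^{-1/2}\norm{u_n}+C|h_n^+|+\Big|\phi_n'(Y)\int fT_n\dd x\Big| .
\]
For propagating $n$, the last terms are summed by \eqref{eq:sieve2}. For the other $n$, their squares sum to at most $CY^{-1}\norm f^2\sum\min(X,1/\gamma)\le CA\norm f^2$, because the $j$th such index has $\gamma^2\ge(j-1)/N$. Thus $\sum_{\eta_n\le2}|g_n^+|^2\le CA\Ncal^2$. The left end is the same. So is the top, where $Y^{-1}\norm u^2_{L^2(Q)}\le A\Ncal^2$.

Together with \eqref{eq:alias}, \eqref{eq:elliptic} and \eqref{eq:cs}, this bounds $b$ and $b^\pm$. Then \eqref{eq:real} gives $1=\norm u=O(N)\,\Ncal$. In particular, all negligible terms are $o(1)\,\Ncal$, and we absorb them from now on.

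\textbf{(ii) A lower bound for the energy.} Let $u^0$ solve $(-\Delta+1)u^0=0$ in $Q$ with the same trace as $u$, and let $u^1=u-u^0$. Formulas \eqref{eq:double} and \eqref{eq:elliptic} hold for $u^0$ with $\lambda$ replaced by $-1$. They give $\norm{u^0}\le C\Ncal$, and they bound the low modes of $\partial_nu^0$ by $C\Ncal$. For $\eta_n>2$, the equation $(-\Delta+1)u^1=(1+\lambda)u$ and \eqref{eq:double} give $|(u_n^1)'(X)|\le C\norm{u_n}\le C\norm{u_n^0}$; the other walls are alike. With (i), the $L^2$ norm of $\partial_nu^1$ on the three walls is at most $C\sqrt A\,\Ncal$. Therefore
\[
\langle\partial_nu,u\rangle_{\partial Q}=\norm{u^0}_{H^1}^2+\langle\partial_nu^1,u\rangle_{\partial Q}\ge-C\sqrt A\,\Ncal^2 .
\]

\textbf{(iii) The barriers at the ports.} Let $u^\perp$ equal $f-a$ and $h^\pm-a^\pm$ on the three walls. It consists of the modes $p\ge2$ of the guides. Testing the jump condition at the ports with $u^\perp$ gives
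\[
A^3\norm{u^\perp}^2+\langle\partial_nu,u^\perp\rangle_{\partial Q}=\sum_{\rm ports}\sum_{p\ge2}u^{(p)}\partial_su^{(p)} .
\]
By \eqref{eq:evan}, the right side is bounded above by a negligible quantity. The second term on the left is $\langle\partial_nu,u\rangle_{\partial Q}-a\cdot b-\sum_\pm a^\pm\cdot b^\pm\ge-C\sqrt A\,\Ncal^2$. This proves \eqref{eq:perp}.
\end{proof}

\subsection{The top wall}
Put $\mathsf g^2=\sum_{m\text{ active}}g_m^2$.

\begin{lemma}[oblique waves are stopped and axial waves pass]\label{lem:top}
We have
\begin{gather}
A^{-1/2}\mathsf g+A^{1/2}\norm f\le C\big(\norm h+A^{-1/3}\Ncal\big),\label{eq:top1}\\
\sum_{n\le n_*}\Big|\phi_n'(Y)\int_0^Xe^{\ii\beta(\eta_n)x}f\dd x\Big|^2\le CA^{-2/3}\Ncal^2 .\label{eq:top2}
\end{gather}
\end{lemma}
\begin{proof}
By \eqref{eq:real} and Lemma~\ref{lem:range}, $|a-\tau\Theta b|\le CA^{-1/3}(|a|+\tau|b|)$. For large $A$ this implies $|a|\le C\tau|b|$; both bounds hold up to negligible terms. Put $f^\sharp=\tau\Theta b$. Lemma~\ref{lem:trace} gives
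\begin{equation}\label{eq:sharp}
\norm{f^\sharp}\le CA^{-1/2}\Ncal,\qquad\norm{f-f^\sharp}\le CA^{-5/6}\Ncal .
\end{equation}

\textbf{(i) Proof of \eqref{eq:top1}.} For active $m$, all indices $l>P$ in \eqref{eq:alias} are covered by \eqref{eq:elliptic}, because of \eqref{eq:nyquist}. So \eqref{eq:cs} gives $\sum_{\rm active}|b_m-q(\xi_m)g_m|^2\le C\Ncal^2$. Consequently
\begin{equation}\label{eq:fg}
\norm f\le\tau\mathsf g+CA^{-5/6}\Ncal,\qquad f_m=\tau\sigma_mg_{m'}+\epsilon_m,\qquad\sum_{\rm active}\epsilon_m^2\le CA^{-5/3}\Ncal^2 .
\end{equation}
Test \eqref{eq:odey} with $\sin(\beta(\xi_m)y)$. This gives
\[
g_m\sin d_m-\beta(\xi_m)f_m\cos d_m=\pm\,\mathsf r_m,\quad
\mathsf r_m=\int_0^Y\big(\varphi_m'(X)h^+-\varphi_m'(0)h^-\big)\sin(\beta(\xi_m)y)\dd y .
\]
The equations for $m$ and $m'$ form a system for $(g_m,g_{m'})$ with matrix $M_m$. By Lemma~\ref{lem:pair},
\[
\mathsf g^2\le C\sum_{\rm active}\frac{\mathsf r_m^2}{(|d_m|+\tau)^2}+C\tau^{-2}A^{-5/3}\Ncal^2 .
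\]
We apply \eqref{eq:sieve} to the masses $\varphi_m'(0)^2(|d_m|+\tau)^{-2}$ at the points $\beta(\xi_m)$. On an interval of length $\tau/Y\ge1/X$, the unweighted mass is at most $C\tau/Y$, and $|d_m|+\tau$ varies by at most a factor of two. An interval of length $1/Y$ thus has mass at most $C(\tau/Y)\sum_{j\ge1}(j\tau)^{-2}\le C/(\tau Y)$. Hence $\mathsf g^2\le CA\norm h^2+CA^{1/3}\Ncal^2$. With \eqref{eq:fg}, this is \eqref{eq:top1}.

\textbf{(ii) Proof of \eqref{eq:top2}.} The part $f-f^\sharp$ is bounded by \eqref{eq:sieve2} and \eqref{eq:sharp}. The sine series of $f^\sharp$ contains only frequencies $\xi_m\le\xi_*$ and $\xi_m\ge2-\xi_*$. It suffices to show that the matrix
\[
\mathsf K_{nm}=\phi_n'(Y)\int_0^Xe^{\ii\beta(\eta_n)x}\varphi_m\dd x,\qquad|\mathsf K_{nm}|\le\frac C{\sqrt{XY}\,|\beta(\eta_n)-\xi_m|},
\]
with axial $n$ and these $m$, has norm at most $C$. For $\xi_m\ge2-\xi_*$, its Hilbert--Schmidt norm is at most $C$ by \eqref{eq:nyquist}. For $n=n_*+1-j$ we have $\beta(\eta_n)-\xi_*\ge cj/N$. For each $i\ge0$, at most $A$ indices $m$ have $\xi_*-\xi_m\in[i/N,(i+1)/N)$, and for them $|\mathsf K_{nm}|\le CA^{-1/2}/(i+j)$. The Cauchy--Schwarz inequality over these indices and Hilbert's inequality give the bound.
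\end{proof}

\subsection{The end walls}
For axial $n$ put $w_n^\pm=h_n^\pm+\ii g_n^\pm$, and let $|w|^2=|w^+|^2+|w^-|^2$.

\begin{lemma}[round trip]\label{lem:ends}
If $t\in W_\delta$, then $|w|+\norm h\le CA^{-1/3}\Ncal$.
\end{lemma}
\begin{proof}
Write $\approx$ for equality of sequences indexed by the axial $n$, up to an error of norm at most $C_*\vartheta|w|+CA^{-1/3}\Ncal$. Here $C_*$ denotes absolute constants.

By \eqref{eq:alias}, \eqref{eq:elliptic}, \eqref{eq:cs}, \eqref{eq:perp} and \eqref{eq:sharp}, the identities
\[
h_n^\pm=q(\eta_n)a_n^\pm,\qquad b_n^\pm=q(\eta_n)g_n^\pm+\mathfrak e(\eta_n,\lambda)a_n^\pm\qquad(n\le n_*)
\]
hold up to errors of norm $CA^{-1/2}\Ncal$. The functions $q$ and $\mathfrak e$ are Lipschitz near $\eta=0$, $\lambda=1$. So our choice of $\Gamma$ gives $\tilde a_n^\pm+\ii\tilde b_n^\pm\approx w_n^\pm$. By \eqref{eq:real} and Lemma~\ref{lem:trace}, $|\tilde a^\pm-\Theta^\pm\tilde b^\pm|\le CA^{-1/2}\Ncal$. For $n>n_*$ this bounds $a_n^\pm$, and hence
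\begin{equation}\label{eq:hw}
\norm h\le C|w|+CA^{-1/2}\Ncal .
\end{equation}
On a group, the relation $\tilde a=\Theta^\pm\tilde b$ is equivalent to $F(\tilde a+\ii\tilde b)=e^{\ii\theta^\pm}(\tilde a-\ii\tilde b)$. Therefore
\begin{equation}\label{eq:mirror}
w_{n'}^\pm\approx e^{\ii\theta^\pm}\,\overline{w_n^\pm}.
\end{equation}

By \eqref{eq:odex}, $e^{\ii\beta(\eta_n)x}(\beta(\eta_n)u_n+\ii u_n')$ has derivative $\ii\phi_n'(Y)e^{\ii\beta(\eta_n)x}f$. Since $|\beta(\eta_n)-1|\le\vartheta^2$, estimate \eqref{eq:top2} yields
\begin{equation}\label{eq:travel}
w_n^+\approx e^{-\ii X\beta(\eta_n)}\,\overline{w_n^-}.
\end{equation}
Express $w_{n'}^+$ through $w_n^-$ by using \eqref{eq:mirror} and \eqref{eq:travel} in both orders. We find
\[
(e^{\ii\Psi_n}-1)w_n^-\approx0,\qquad\Psi_n=\theta^++\theta^-+X\beta(\eta_n)+X\beta(\eta_{n'}).
\]
The linear terms cancel in $\beta_0(\eta_n)+\beta_0(\eta_{n'})-2\beta_0(\bar\eta)=O(B^2/N^2)=o(1/X)$. Also $X(\beta-\beta_0)(\eta_n)=t\omega/\beta_0(\eta_n)+o(1)$. By \eqref{eq:phases}, $\Psi_n$ is thus within $C_*\vartheta^2/\delta$ of $2t$ modulo $2\pi$.

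Recall that $\vartheta=c_*\delta$. For small $c_*$ we get $|e^{\ii\Psi_n}-1|\ge\delta$. With \eqref{eq:travel}, this gives $\delta|w|\le C_*\vartheta|w|+CA^{-1/3}\Ncal$, and the first term on the right is absorbed. Finally use \eqref{eq:hw}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
By Lemmas~\ref{lem:top} and~\ref{lem:ends},
\[
\mathcal E^2:=|w|^2+\norm h^2+A\norm f^2+A^{-1}\mathsf g^2\le CA^{-2/3}\Ncal^2 .
\]
It remains to show $\norm u_{L^2(Q)}^2\le CX\mathcal E^2$. Solve \eqref{eq:odex} backwards from $x=X$ and \eqref{eq:odey} backwards from $y=Y$. By \eqref{eq:sieve2}, for all $x$ and $y$,
\[
\sum_{n\text{ axial}}|u_n(x)|^2\le C(|w|^2+A\norm f^2),\qquad
\sum_{m\text{ active}}|v_m(y)|^2\le C(\mathsf g^2+\norm f^2+\norm h^2).
\]
After integration, both contribute at most $CX\mathcal E^2$.

The remaining pairs have $\eta_n>\eta_*$ and $\xi_m>\xi_*$. Since $\xi_*^2+\eta_*^2=\omega^2$ and $\eta_n^2-\eta_*^2\ge c/N\ge2|\lambda-\omega^2|$, they satisfy
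\[
\xi_m^2+\eta_n^2-\lambda\ge(\xi_m^2-\xi_*^2)+\tfrac12(\eta_n^2-\eta_*^2).
\]
We also have
\[
\sum_{\eta_n>\eta_*}\frac{\phi_n'(Y)^2}{(\eta_n^2-\eta_*^2)^2}\le CN,\qquad
\sum_{\xi_m>\xi_*}\frac{\varphi_m'(0)^2}{(\xi_m^2-\xi_*^2+c/N)^2}\le CN .
\]
By \eqref{eq:double}, these pairs contribute at most $CN(\norm f^2+\norm h^2)$. Thus $\Ncal\le CA^{-1/3}\Ncal$. Since $\Ncal>0$ by Lemma~\ref{lem:trace}, this is a contradiction for large $A$.
\end{proof}

\section{From one window to infinitely many}\label{sec:limit}
All forms in this section are defined on subspaces of $H_0^1(\Rcal)$ and dominate $\int|\nabla u|^2$. We extend the inverses of the associated operators by zero to $L^2(\Rcal)$. These inverses are uniformly bounded into $H_0^1(\Rcal)$, so their strong convergence implies norm convergence. This applies in particular to monotone limits of forms. A compact set free of eigenfrequencies stays free under a small change of the inverse in norm.

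\begin{proof}[Proof of Theorem~\ref{thm:lining}]
Apply Proposition~\ref{prop:gap} with $\delta/2$. The lined cavity lies in a concentric copy of $Q$ enlarged by a factor $1+o(1)$. Let $X'$ be the length of this copy, and scale it onto $\Rcal$. We obtain an open set $\mathcal D\subset\Rcal$ with finitely many barriers, which has no eigenfrequency in $\kappa+W_\delta$, where $\kappa=\omega X'$. For large $N$, the barriers and $\Rcal\setminus\mathcal D$ lie within $\epsilon/2$ of $\partial\Rcal$.

Mollify the barriers; their forms converge in norm on $H_0^1(\Rcal)$. Put $\mathcal D_\rho=\{x\in\mathcal D:\dist(x,\partial\mathcal D)>\rho\}$, and replace the Dirichlet condition on $\partial\mathcal D$ by the potential $M\dist(\cdot,\mathcal D_\rho)$. As $M\to\infty$, the limiting form domain lies between $H_0^1(\mathcal D_\rho)$ and $H_0^1(\mathcal D)$. So we may take $\rho$ small and then $M$ large. Finally cut the potential off very near $\partial\Rcal$. Each step changes the inverse as little as we wish.
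\end{proof}

We use the ``crushed ice'' theorem \cite{RT,CM} in the form of \cite{DMM}. Let $0\le V\in C_c(\Rcal)$. In each square $\mathsf Q$ of a grid of mesh $\mathsf h$ with $\int_{\mathsf Q}V>0$, remove the concentric closed disk of radius $\frac{\mathsf h}2\exp(-2\pi/\int_{\mathsf Q}V)$. As $\mathsf h\to0$, the inverse Dirichlet Laplacians of the perforated rectangles converge strongly, and hence in norm, to $(-\Delta+V)^{-1}$. Note that the radii are exponentially small in $\mathsf h^{-2}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i) Induction.} We construct finite unions $E_j\subset\Rcal$ of disjoint closed disks, starting from $E_0=\emptyset$, and numbers $\kappa_j\ge j+2/\delta$. Let $R_j$ be the inverse Dirichlet Laplacian of $\Rcal\setminus E_j$. For $j\ge1$ we require that the spectrum of $R_j$ have positive distance $\varrho_j$ from $\{k^{-2}:k\in\kappa_j+W_\delta\}$. We also require
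\begin{equation}\label{eq:cauchy}
\norm{R_{j+1}-R_j}\le\varepsilon_j:=2^{-j-1}\min(1,\varrho_1,\dots,\varrho_j).
\end{equation}

Given $E_j$, monotone convergence provides a continuous $V'\ge0$, supported in the interior of $E_j$, with $\norm{(-\Delta+V')^{-1}-R_j}<\varepsilon_j/3$. Choose a collar of $\partial\Rcal$, of width at most $2^{-j}$, whose closure misses $E_j$. Take it so thin that a Dirichlet condition on the whole collar changes $(-\Delta+V')^{-1}$ by less than $\varepsilon_j/3$. By monotonicity, the same is true for every nonnegative potential supported in the collar.

Theorem~\ref{thm:lining}, with $\delta/2$, gives such a potential $V$ and a number $\kappa_{j+1}$ as large as we like. Adding $V'$ moves the eigenfrequencies near $\kappa_{j+1}$ by at most $\norm{V'}_\infty/\kappa_{j+1}$. So we may assume that $-\Delta+V+V'$ has no eigenfrequency in $\kappa_{j+1}+W_\delta$.

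Let $E_{j+1}$ be a fine perforation for $V+V'$. It keeps this set free, satisfies \eqref{eq:cauchy}, and lies in the union of $E_j$ and the collar. We may also require that its radii $r$ satisfy $\sum r^{1/(j+1)}\le1/(j+1)$.

\textbf{(ii) The limit set.} On every compact subset of $\Rcal$, the sets $E_j$ are eventually decreasing. Let $E$ consist of the points that lie in $E_j$ for all large $j$. It is relatively closed, and it has Hausdorff dimension zero by the condition on the radii. Almost all horizontal and vertical lines miss $E$, so $\Omega=\Rcal\setminus E$ is connected.

\textbf{(iii) The limit operator.} By compactness, each function in $C_c^\infty(\Omega)$ belongs to $H_0^1(\Rcal\setminus E_j)$ for large $j$. Conversely, let $u_j\in H_0^1(\Rcal\setminus E_j)$ converge weakly to $u$ along a subsequence, and let $\chi\in C_c^\infty(\Rcal)$. Then $\chi u_j\in H_0^1(\Omega)$ for large $j$, so $\chi u\in H_0^1(\Omega)$. By Hardy's inequality on $\Rcal$, suitable $\chi u$ converge to $u$ in $H^1$. Thus $u\in H_0^1(\Omega)$.

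These two facts identify $\lim R_j$ as the inverse Dirichlet Laplacian of $\Omega$. By \eqref{eq:cauchy}, it is within $\varrho_i/2$ of $R_i$ for each $i\ge1$. So $\Omega$ has no eigenfrequency in $\kappa_i+W_\delta$.
\end{proof}

\begin{remark}[Robin cavities]
Each $\Rcal\setminus E_j$ is a Lipschitz domain, and its Robin eigenvalues tend to its Dirichlet eigenvalues as $\alpha\to\infty$. For all large constant $\alpha$, it therefore has no Robin eigenfrequency in $\bigcup_{i\le j}(\kappa_i+W_\delta)$. This gives any finite number of windows, with a domain and an impedance that depend on that number.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to existing work}
The proof of Theorem~\ref{thm:upper} is a variant of the finite-speed Tauberian method; see \cite{Safarov} for estimates of this kind on arbitrary domains. Starting the wave packet at one end of a segment is what produces the constant $\pi$.

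The construction uses several known ideas. Gaps opened by Bragg coupling of counter-propagating modes are classical. The factorization of unitary matrices into beam splitters is due to Reck et al.\ \cite{Reck}. Miller \cite{Miller} argued that the thickness of an optical device is bounded below by the number of channels that must pass sideways through it; Proposition~\ref{prop:real} is a constructive counterpart for the scalar equation. The replacement of potentials by small holes is taken from \cite{RT,CM,DMM}. The new step is a system of admittances that controls \emph{every} mode of the cavity while needing only $o(N)$ sideways channels. This makes the lining asymptotically invisible at lower frequencies, so that the construction can be iterated in a bounded region.

\subsection{Scope and limitations}
The domains of Theorem~\ref{thm:main} are infinitely connected, and the sequence $(\kappa_i)$ is very sparse. We do not know whether a single domain attains $\ell(\Omega)\gap(\Omega)=\pi$, or whether $\gap(\Omega)>0$ is possible for a Lipschitz domain, for a simply connected one, or in dimension $d\ge3$. Our results concern the Green's operator on $L^2(\Omega)$. They give no bound for the discrete boundary-integral inverse used in \cite{Yang}, and they do not conflict with the smooth-domain experiments reported there.

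\section{Conclusion}\label{sec:conclusion}
At high frequency, the gaps of a bounded domain are at most those of the longest string it contains, and planar Dirichlet domains come arbitrarily close to this limit. The crowding of resonances into every frequency window is therefore not a consequence of Weyl's law. Any proof of it must use further information about the domain.

\appendix
\section{Transfer matrices of the two junctions}\label{app:junction}
\begin{proof}[Proof of Lemma~\ref{lem:junction}]
The even part of a slot is a Dirichlet strip with a Neumann condition on a unit segment of one side. Cut this strip, or the bend, at one fixed cross-section on each side. Let $u_{i,p}$ be the transverse coefficients on section $i\in\{1,2\}$. On the $H^1$ functions that satisfy the Dirichlet conditions, consider
\[
\mathfrak a_\lambda(u,v)=\int(\nabla u\cdot\nabla\bar v-\lambda u\bar v)+\sum_{i=1}^2\sum_{p\ge1}\gamma_pu_{i,p}\bar v_{i,p},\qquad\gamma_p=\sqrt{p^2-\lambda}.
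\]
This form is analytic on $\CC$ cut along $[4,\infty)$ and $1-\ii[0,\infty)$. It is coercive up to a compact term, and coercive at $\lambda=0$. By the analytic Fredholm theorem, it is invertible off a discrete set. The solution of $\mathfrak a_\lambda(u,v)=\iota_1\bar v_{1,1}+\iota_2\bar v_{2,1}$ then has $u_{i,1}=\sum_jZ_{ij}(\lambda)\iota_j$, with meromorphic $Z_{ij}$. It extends to a solution in the two infinite leads, with $\iota_i=\partial_su_{i,1}+\gamma_1u_{i,1}$ for outward $s$.

Take $\lambda=0$ and $\iota=(0,1)$. The extension is harmonic, decays in the first lead, and is positive far out in the second. By the maximum principle it is positive, so $Z_{12}(0)>0$. Also $Z_{22}(0)=\max_v\,(2v_{2,1}-\mathfrak a_0(v,v))$ over real $v$. For the plain strip this maximum is $\frac12$. The Neumann segment enlarges the space, and the former maximizer has nonzero normal derivative there. So $Z_{22}(0)>\frac12$ for the slot.

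Hence, off a discrete set of $\lambda$, the form is invertible, $Z_{12}\ne0$, and for the slot $Z_{22}\ne1/(2\gamma_1)$. Let $\omega^2\in(1,4)$ be such a point. Since $Z_{12}\ne0$, the pair $(u_{1,1},\iota_1)$ determines $\iota_2$ and the whole solution, analytically in $\lambda$ near $\omega^2$. This defines $T(\lambda)$. It is real because conjugates of bounded solutions are bounded solutions, and it has determinant one by Green's identity. The reflected amplitude is $Z_{22}-1/(2\gamma_1)$. For the slot it is nonzero, whereas a rotation would transmit travelling waves without reflection.

Finally, by \eqref{eq:evan}, the eigenfunction satisfies the same variational problem up to a negligible functional. This gives the transfer relation and the $H^1$ bound.
\end{proof}

\end{document}
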